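\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}

\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\renewcommand{\P}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\X}{\mathbf X}
\newcommand{\Y}{\mathbf Y}
\newcommand{\x}{\mathbf x}
\newcommand{\bxi}{\boldsymbol\xi}
\newcommand{\cS}{\mathcal S}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\hS}{\widehat{\mathcal S}}

\title{\bf Sparse clustering of extremes at its own threshold:\\
a phase transition in the dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The algorithm MUSCLE of Meyer and Wintenberger chooses from a sample of size $n$
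in $\R^d_+$ both a number $\hat k$ of extremes and a family of clusters of
coordinates. Existing consistency results replace $\hat k$ by a deterministic
sequence. We determine what the complete algorithm returns. In fixed dimension
$\hat k$ has order $\sqrt{n\log n}$, whatever the bias, as soon as there are two
extremal clusters. In growing dimension the criterion estimates the bias through
the clusters seen only once. We obtain an asymptotic equivalent of $\hat k$ and
prove exact recovery of overlapping clusters observed in noise. For independent
standard Pareto coordinates and $3\le d\le n^{1-\epsilon}$, the probability that no
pair of coordinates is declared extremal is $\exp\{-\log^3n/(96d)\}+o(1)$, and the
number of such pairs has a Poisson limit at the critical dimension.
\end{abstract}

\noindent{\it Keywords:} level selection, multivariate extremes, phase transition,
Poisson approximation, sparse regular variation

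\section{Introduction}

This article concerns the detection of the groups of coordinates of a random vector
$\X\in\R_+^d$ that are large together. Write $|\cdot|$ for the $\ell^1$-norm and
$\pi$ for the Euclidean projection onto the unit simplex. A \emph{cluster} is a
non-empty set $\beta\subset\{1,\dots,d\}$. If $\X$ is regularly varying, the limit
\begin{equation}\label{eq:pstar}
p^*(\beta)=\lim_{t\to\infty}
\P\big(\pi(\X/t)\text{ has support }\beta\ \big|\ |\X|>t\big)
\end{equation}
exists for every cluster \citep[Proposition 2]{MW21}. The clusters with
$p^*(\beta)>0$ are called \emph{extremal}. They form a family $\cS^*$ of
cardinality $s^*$.

\citet{MW24} estimate $\cS^*$ with an algorithm named MUSCLE. Given a \emph{level}
$k$, it takes for $t$ the $(k+1)$-th largest norm in the sample, counts the supports
of the $k$ projected exceedances, and keeps the most frequent ones according to
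Akaike's criterion (AIC). A second minimization gives the level $\hat k$. We denote
the resulting family by $\hS$. In contrast with the procedures of \citet{GSC} and
\citet{SWT}, no tuning parameter is left to the user.

The available consistency theory covers the first minimization only. \citet{BF25}
show that the AIC is inconsistent in fixed dimension and propose consistent
criteria. \citet[Theorem 3.2]{BF26} let $d$ grow with $s^*$ fixed. They assume that
the average and the largest count of the observed non-extremal clusters converge, to
$\mu$ and $q\mu$ say, and characterize the pairs $(q,\mu)$ for which the AIC is
consistent. For $\mu=1$ their condition is $q<e$. This cut-off, and the observation
that a large dimension can help the AIC here, are due to them. In both papers the
consistency results take the level to be deterministic. This leaves a basic
question: \emph{which level does MUSCLE choose, and are the clusters right at that
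level?}

The answer depends on the dimension. For fixed $d$ and $s^*\ge2$ the level always
has order $\sqrt{n\log n}$ (Proposition~\ref{prop:fixed}). When $d$ is large, most
non-extremal clusters that are observed are seen once, and each adds one unit to the
negative log-likelihood. The criterion then contains the missing mass estimator of
\citet{Good}, which here measures the bias. Theorem~\ref{th:general} derives an
equivalent of $\hat k$ and a bound on the probability of a wrong selection, under
conditions on the law of $\X$ alone. It yields exact recovery for discrete spectral
measures observed in noise, at a level $n^{1/(1+\alpha)+o(1)}$ that follows the
unknown tail index $\alpha$ (Theorem~\ref{th:noise}). Our sharpest result,
Theorem~\ref{th:pareto}, says how large the dimension has to be. For independent
standard Pareto coordinates and $3\le d\le n^{1-\epsilon}$,
\begin{equation}\label{eq:main}
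\P(\hS\text{ contains no pair})=\exp\Big(-\frac{\log^3n}{96\,d}\Big)+o(1)\,.
\end{equation}

These results do not follow by substituting a deterministic equivalent for $\hat k$.
An observation may stay in a non-extremal cluster over a very short range of
thresholds, so the counts change quickly with $k$, and $\hat k$ is computed from
these same counts. Near the critical dimension a union bound over the levels loses a
power of $n$. We use instead a monotonicity property: such an observation raises the
criterion at the thresholds where it is misplaced, and hardly changes it elsewhere.
Observations can then be removed one at a time, in the spirit of the leave-one-out
arguments of multiple testing \citep[see][]{BR}.

\paragraph{Outline of the paper}
Section~\ref{sec:prelim} sets the notation and rewrites the criterion.
Section~\ref{sec:asymp} contains the general results, which are applied to the two
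models in Section~\ref{sec:models}. All proofs are collected in the Appendix.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

The vectors $\X_1,\dots,\X_n$ are independent copies of $\X$. The dimension and the
law of $\X$ may depend on $n$, and $\bar F(t)=\P(|\X|>t)$ is continuous. We put
$L=\log n$, write $a_n\ll b_n$ if $a_n/b_n\to0$, and let $c,C$ denote positive
constants which may change from line to line. Clusters of size $1$, $2$, $3$ are
\emph{singletons}, \emph{pairs}, \emph{triples}, and $\{1,\dots,d\}$ is the
\emph{full cluster}.

For $\x\in\R^d_+$ with ordered coordinates $x_{[1]}\ge\dots\ge x_{[d]}$, let
$x_{[d+1]}=0$ and $\tau_j(\x)=\sum_{i\le j}(x_{[i]}-x_{[j+1]})$. If $0<t<|\x|$, then
$t\,\pi(\x/t)=(\x-z)_+$, where $z$ solves $\sum_i(x_i-z)_+=t$ \citep{Duchi}. So the
support of $\pi(\x/t)$ consists of the $j$ largest coordinates if and only if
\begin{equation}\label{eq:tau}
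\tau_{j-1}(\x)<t\le\tau_j(\x)\,,
\qquad\text{where }\ \tau_j-\tau_{j-1}=j(x_{[j]}-x_{[j+1]})\,.
\end{equation}

We index thresholds by the expected number $u\in(0,n)$ of exceedances, through
$t(u)=\inf\{t:n\bar F(t)\le u\}$. A point $\x$ is \emph{extreme at $u$} if
$|\x|>t(u)$, and its \emph{cluster at $u$} is then the support of $\pi(\x/t(u))$. Let
$T_\beta(u)$ be the number of observations with cluster $\beta$ at $u$, and
\[
k(u)=\sum_\beta T_\beta(u)\,,\qquad m_\beta(u)=\E\,T_\beta(u)\,.
\]
The variables $U_i=n\bar F(|\X_i|)$ are the \emph{candidates}. Almost surely
$t(U_i)=|\X_i|$, so the level $k$ corresponds to the $(k+1)$-th smallest candidate.

\subsection{The criterion}

Let $T_1\ge\dots\ge T_r$ be the positive counts at level $k$, and $\mu_s$ the mean of
$T_{s+1},\dots,T_r$. The first step of MUSCLE computes
\begin{equation}\label{eq:A}
A=\min_{1\le s\le r}\Big\{-\log k!+\sum_{i\le r}\log T_i!
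-\sum_{i\le s}T_i\log\frac{T_i}k-\sum_{i>s}T_i\log\frac{\mu_s}k+s\Big\}
\end{equation}
and selects the $s$ most frequent clusters for the minimizing $s$. We call the other
observed clusters the \emph{pool}. The second step chooses the level $\hat k$ which
minimizes
\[
\cC=\frac Ak+\frac kn\,.
\]
In their experiments \citet{MW24} search a grid of levels. We minimize over all
$1\le k<n$, so that nothing is tuned, and take the smallest minimizer. We write
$\hat u$ for the corresponding candidate.

Define $g(j)=\log j!-j\log j+j$ and $h(T,\mu)=T\log(T/\mu)-T+\mu$. The sequence $g$ is
concave with $g(0)=0$, $g(1)=1$, and for $j\ge1$,
\begin{equation}\label{eq:g}
\tfrac12\log j\le g(j)\le1+\tfrac12\log j\,,\qquad
\frac1{2j+2}\le g(j+1)-g(j)=1-j\log\Big(1+\frac1j\Big)\le\frac1{2j}\,.
\end{equation}
Let $D_s=\sum_{i>s}h(T_i,\mu_s)$, and let $f_j$ be the number of clusters with count
$j$.

\begin{lem}\label{lem:det}
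\begin{enumerate}
\item We have $A=\sum_ig(T_i)-g(k)+\min_s(D_s+s)$ and
\[
\max\Big\{1,\sum_ig(T_i)-g(k)\Big\}\le A\le\sum_i(g(T_i)+1)\,.
\]
\item If the pool is non-empty, with mean count $\mu$ and largest count $T^*$, then
$h(T^*,\mu)\le1$, and the sum of $h(T_i,\mu)$ over the pool is at most the
cardinality of the pool.
\item If $f_1\ge0.95\,r$ and $T_1\ge3$, then the selected clusters are exactly those
seen at least three times.
\end{enumerate}
\end{lem}

The third statement is a finite-sample form of the cut-off $e$ of \citet{BF26}.

\section{Asymptotic analysis of the complete algorithm}\label{sec:asymp}

\subsection{Fixed dimension}

\begin{prop}\label{prop:fixed}
Let $\X$ be a fixed regularly varying vector with $s^*\ge2$. Then
$c\sqrt{nL}\le\hat k\le C\sqrt{nL}$ with probability tending to one.
\end{prop}

The order of $\hat k$ is thus unrelated to the speed of convergence in
\eqref{eq:pstar}.

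\subsection{Growing dimension}

Consider a family $\cS=\cS_n$ of $s_0\to\infty$ clusters, typically $\cS^*$. The other
clusters are \emph{false}, and a point is \emph{false at $u$} if it is extreme at $u$
with a false cluster. Put
\[
m(u)=\sum_{\beta\notin\cS}m_\beta(u)\,,\qquad
\rho(u)=\sum_{\beta\notin\cS}\min\{m_\beta(u),1\}\,.
\]
Let $\gamma>0$ be fixed, let $\kappa=\kappa_n$ satisfy $s_0n^c\le\kappa\ll n$, and set
\[
a=\frac{s_0}2\log\frac\kappa{s_0}\,.
\]
In the following assumptions the limits are locally uniform in $v\in(0,\infty)$.
\begin{itemize}
\item[\bf(A1)] For all $u\le\kappa$, the terms $m_\beta(u)\le Cu/s_0$ make up at least
half of $\sum_\beta m_\beta(u)=u$. Moreover
$\min_{\beta\in\cS}m_\beta(v\kappa)\gg L$ and
$\sum_{\beta\in\cS}\log m_\beta(v\kappa)\sim2a$.
\item[\bf(A2)] $m(v\kappa)\sim v^{1+\gamma}a/\gamma$,\ \
$\max_{\beta\notin\cS}m_\beta(v\kappa)\to0$,\ \ and\ \ $\kappa^2/n\ll a$.
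\item[\bf(A3)] $\displaystyle\lim_{V\to\infty}\liminf_{n\to\infty}
\inf_{V\kappa\le u<n}\frac\kappa a\Big(\frac{\rho(u)}u+\frac un\Big)=\infty$.
\end{itemize}
Assumption (A1) says that the mass is spread over $\cS$. By (A2) the bias $m(u)/u$
grows like $u^\gamma$ and is shared among many clusters, and $\kappa$ is the level
which balances it against $a/u$. Assumption (A3) excludes a second minimum at much
lower thresholds.

Let $\cE$ be a family of false clusters. Write $\x\leftrightarrow\mathbf y$ if, at some
$u\in[\kappa/2,2\kappa]$, both points have the same cluster and it belongs to $\cE$.
With suprema over $u\in[\kappa/2,2\kappa]$, let $\theta$ be a measurable function with
\[
\theta(\x)\ge\sup_un\P(\X\text{ false at }u,\ \X\leftrightarrow\x)\,,
\quad\text{and put}\quad
\Lambda(\cE)=\sup_un\E[\theta(\X)^2;\,\X\text{ false at }u]\,.
\]
We write $\Lambda$ when $\cE$ contains all the false clusters.

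\begin{theo}\label{th:general}
Assume {\rm(A1)--(A3)}.
\begin{enumerate}
\item We have $\hat k/\kappa\to1$ in probability.
\item With probability tending to one, $\hS$ is the family of clusters seen at least
three times at level $\hat k$, and it contains $\cS$.
\item We have $\P(\hS\cap\cE\ne\emptyset)\le\Lambda(\cE)+o(1)$. In particular
$\P(\hS\ne\cS)\le\Lambda+o(1)$.
\end{enumerate}
\end{theo}

The last bound contains no factor for the number of levels that the algorithm
inspects.

\section{Application to two models}\label{sec:models}

\subsection{Discrete spectral measures observed in noise}

Let $B$ be a random cluster with indicator vector $\mathbf e(B)$, let
$\P(R>y)=y^{-\alpha}$ for $y\ge1$, and let $\xi_1,\dots,\xi_d$ be uniform on $[0,1]$,
all independent. The vector
\begin{equation}\label{eq:noise}
\X=R\,\mathbf e(B)/|B|+\bxi
\end{equation}
has the discrete spectral measure of \citet[Example 1]{MW24}, and
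$p^*(\beta)=\P(B=\beta)$. The extremal clusters may overlap or be nested in any way.

\begin{theo}\label{th:noise}
In model \eqref{eq:noise} fix $\alpha\ge1$. Assume that $s^*\to\infty$, that
$p^*(\beta)\asymp1/s^*$ and $|\beta|\ll d$ uniformly in $\beta\in\cS^*$, and that
$(s^*\log n)^{3/2}\ll d\le n^{o(1)}$. Then $\P(\hS=\cS^*)\to1$ and, in probability,
\[
\hat k\sim n^{\frac1{1+\alpha}}
\Big(\frac{s^*\log n}{(1+\alpha)\,d}\Big)^{\frac\alpha{1+\alpha}}.
\]
\end{theo}

\subsection{Independent coordinates}

We now take independent coordinates with $\P(X_i>y)=1/y$ for $y\ge1$. This is the tail
index to which \citet{MW24} recommend transforming the data. The extremal clusters are
the singletons. Let $\Pi$ be the number of pairs in $\hS$.

\begin{theo}\label{th:pareto}
Let $3\le d\le n^{1-\epsilon}$ for a fixed $\epsilon>0$.
\begin{enumerate}
\item Relation \eqref{eq:main} holds. In particular $\P(\Pi=0)\to1$ if and only if
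$d\gg\log^3n$. If $\log^3n/(96d)\to\lambda\in(0,\infty)$, then $\Pi$ converges in
distribution to the Poisson law with mean $\lambda$.
\item If $d\ge c\log^2n$, then
\[
\hat k\sim\frac12\sqrt{nd\,\Big(1-\frac{\log d}{\log n}\Big)}
\]
in probability. With probability tending to one, $\hS$ consists of the $d$ singletons,
the full cluster, and $\Pi$ pairs.
\item If $d$ is fixed, then $\hat k\sim\frac12\sqrt{(d-1)\,n\log n}$ in probability, and
$\hS$ contains every pair with probability tending to one.
\end{enumerate}
\end{theo}

\begin{rem}
For $d\gg\log^3n$ the algorithm makes exactly one mistake, the full cluster. The reason
is that the coordinates are at least $1$, so the last interval in \eqref{eq:tau} has
length at least $d$. In their Supplementary Material, \citet{MW24} report a run with
Pareto margins and $d=40$ which returns $41$ clusters: the singletons and the full
cluster. That run uses a Gaussian copula with correlation $1/2$ and is not covered by
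the theorem, but its output is the one described here.
\end{rem}

\section{Conclusion}

The level selection of MUSCLE responds to the bias when the false clusters are numerous
enough to be seen only once. Its cluster selection then succeeds when none of them is
seen three times. The dimension needed for this can be polylogarithmic in $n$, and we
have located it exactly for independent Pareto coordinates.
Theorem~\ref{th:general} requires $s_0\to\infty$. It does not cover a bounded number of
extremal clusters in growing dimension, where the number of false observations at level
$\kappa$ is too small for our uniform concentration bounds.

\appendix
\section{Proofs}

\subsection{Concentration at the candidates}\label{app:tools}

An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has
probability $O(n^{-p})$ for every $p$. Error terms in such statements are deterministic.
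We use three facts.

First, a binomial variable $T$ satisfies $\P(T\ge j)\le(\E T)^j/j!$, and $T\sim\E T$
w.o.p.\ if $\E T\gg L$. Second, multinomial counts are negatively associated. Hence sums
of indicators $\mathbf 1\{T_\beta\ge j\}$ obey the Chernoff bounds for independent
indicators \citep{DR}. Third, given $U_i=u$, the counts at $U_i$ are those of an
independent sample of size $n-1$ at $u$. So a bound on the counts which holds w.o.p.,
uniformly for $u$ in some range, holds w.o.p.\ at all the candidates in that range
simultaneously. For example, w.o.p.\ $k(u)\sim u$ at the candidates $u\ge L^2$, and
$k(u)\le2L^2$ at the others.

\subsection{Proof of Lemma~\ref{lem:det}}

The identity is a rearrangement of \eqref{eq:A}. The bounds follow from $D_s\ge0=D_r$
and from the fact that a likelihood is at most one. Since
$D_s=\min_\mu\sum_{i>s}h(T_i,\mu)$, we have
\[
h(T_{s+1},\mu_s)\le D_s-D_{s+1}\le h(T_{s+1},\mu_{s+1})\,,\qquad s<r\,,
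\]
with the convention $\mu_r=T_r$. Comparing the optimal $s$ with $s+1$ and with $r$ gives
the second statement.

Let $s_3$ be the number of counts $T_i\ge3$. For $s\ge s_3$ we have
$1\le\mu_{s+1}\le T_{s+1}\le2$, so $D_s-D_{s+1}\le h(2,1)<1$. For $s<s_3$ let
$\bar T\ge3$ be the mean of $T_{s+1},\dots,T_{s_3}$. Then $\mu_s\le0.95+0.05\,\bar T$,
so that $y=\mu_s/\bar T\le11/30<1/e$. By convexity,
\[
D_s-D_{s_3}\ge(s_3-s)\,h(\bar T,\mu_s)=(s_3-s)\,\bar T\,(y-1-\log y)
\ge\frac3e(s_3-s)>s_3-s\,.
\]
Thus $s_3$ is the unique minimizer.\qed

\subsection{Proof of Proposition~\ref{prop:fixed}}

Lemma~\ref{lem:det} gives $1\le A\le CL$ at every level. Hence
$\min\cC\le C\sqrt{L/n}$, which forces $c\sqrt{n/L}\le\hat k\le C\sqrt{nL}$. By
\eqref{eq:pstar}, w.o.p.\ every extremal cluster has count at least $ck$ at all these
levels. There $A\ge\frac12(s^*-1)\log k-C\ge cL$, and $A/\hat k\le\min\cC$ gives the
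lower bound.\qed

\subsection{Proof of Theorem~\ref{th:general}}\label{app:general}

We have $a\asymp s_0L\gg L$ and $\kappa/n\ll a/\kappa\ll1/L$.

\medskip\noindent 1. \underline{Candidates of order $\kappa$}

Fix $V\ge2$. W.o.p., at all the candidates $u\in[\kappa/V,V\kappa]$,
\begin{equation}\label{eq:good}
k\sim u\,,\qquad T_\beta\sim m_\beta(u)\ \ (\beta\in\cS)\,,\qquad
f_1\sim\sum_{\beta\notin\cS}T_\beta\sim m(u)\,,\qquad
\max_{\beta\notin\cS}T_\beta\le L\,.
\end{equation}
For the last relation, sum $\P(T_\beta\ge\lceil L\rceil)\le m_\beta/\lceil L\rceil!$ over
the false clusters. For $f_1$, condition on the number of false observations, at most
$2m(u)$, and reveal their clusters in turn. Each repeats an earlier cluster with
conditional probability at most $2\max_{\beta\notin\cS}m_\beta=o(1)$. So there are $o(a)$
repetitions w.o.p.

Under \eqref{eq:good} the third part of Lemma~\ref{lem:det} applies, and
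\begin{equation}\label{eq:explicit}
A=\sum_\beta\big[g(T_\beta)+\mathbf 1\{T_\beta\ge3\}\big]-g(k)
+\min_\mu\{f_1h(1,\mu)+f_2h(2,\mu)\}\,.
\end{equation}
By \eqref{eq:g} and (A1) this is $a+m(u)+o(a)$. Therefore, uniformly,
\begin{equation}\label{eq:profile}
\frac\kappa a\,\cC=\frac1v+\frac{v^\gamma}\gamma+o(1)\,,\qquad v=u/\kappa\,.
\end{equation}
The limit has a unique minimum, at $v=1$.

\medskip\noindent 2. \underline{The other candidates}

Let $L^2\le u\le\kappa$ and $T^\circ=\lceil\max(6Cu/s_0,L^2)\rceil$, with $C$ from (A1).
W.o.p.\ the clusters with $m_\beta\le Cu/s_0$ hold at least $k/3$ observations, and each
has count at most $T^\circ$, because
$\P(T_\beta\ge T^\circ)\le m_\beta2^{1-T^\circ}$. As $g(j)/j$ decreases,
\[
\frac Ak\ge\frac{g(T^\circ)}{3T^\circ}-\frac{g(k)}k\,.
\]
If $k\ge30T^\circ$, this is at least $g(T^\circ)/(6T^\circ)$ by \eqref{eq:g}. If
$k<30T^\circ$, then $k=O(L^2)$ since $s_0\to\infty$, and we use $A\ge1$. The same applies
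when $u<L^2$. So w.o.p., at all the candidates $u\le\kappa$,
\begin{equation}\label{eq:small}
\frac Ak\ge c\min\Big\{L^{-2},\ \frac{s_0}u\log\Big(2+\frac u{s_0}\Big)\Big\}\,.
\end{equation}
For $u\le\kappa/V$ this gives $\kappa\cC/a\ge cV$, with $c$ independent of $V$.

Now let $K\ge1$. By (A3), if $V$ is large, every $u\ge V\kappa$ satisfies
$u/n\ge Ka/\kappa$ or $\rho(u)\ge Kau/\kappa\gg L$. In the second case at least
$\rho(u)/3$ clusters are observed w.o.p., so that $A\ge\rho(u)/3-L$. In both cases
$\kappa\cC/a\ge K/4$. Taking $K$ and $V$ large and using \eqref{eq:profile} proves the
first statement of the theorem. The second follows from \eqref{eq:good} and
Lemma~\ref{lem:det}.

\medskip\noindent 3. \underline{Removing observations}

Choose $\delta_n\to0$ so slowly that $\delta_n\kappa\gg L$ and $\P(\hat u\in W)\to1$,
where $W=[(1-\delta_n)\kappa,(1+\delta_n)\kappa]$. Let $G$ be the event that $W$ contains
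at least $L$ candidates and that \eqref{eq:good} holds at all of them. It holds w.o.p.

For $J\subset\{1,\dots,n\}$ let $F^J(u)$ be the value of $\kappa(A/k+k/n)$ at $u$,
computed without the observations indexed by $J$. Let $\hat u^J$ be its smallest minimizer
over $\{U_i:i\notin J\}\cap W$, or $\kappa$ if this set is empty. Then
$\hat u^\emptyset=\hat u$ whenever $\hat u\in W$.

\begin{lem}\label{lem:remove}
On $G$, for $n$ large and $|J|$ bounded, the following holds.
\begin{enumerate}
\item Let $i\notin J$, let $u\in W$ be any candidate of the whole sample, and let
$\Delta=F^J(u)-F^{J\cup\{i\}}(u)$. If $\X_i$ is not false at $u$, then $\Delta=o(1/L)$.
If it is false, then $1/(3L)\le\Delta\le1+o(1)$. If it is false and alone in its cluster,
then $\Delta=1+o(1)$.
\item If all the $\X_i$, $i\in J$, are false at $\hat u^\emptyset$, then $J$ can be
ordered as $i_1,\dots,i_q$ so that $\X_{i_j}$ is false at $\hat u^{\{i_1,\dots,i_j\}}$ for
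every $j$.
\end{enumerate}
\end{lem}

\begin{proof}
If $\X_i$ is not extreme, then $\Delta=0$. Otherwise let $A'$ be the value of $A$ after its
removal. Then
\[
\Delta=\frac\kappa k(A-A')-\frac{\kappa A'}{k(k-1)}+\frac\kappa n
=(1+o(1))(A-A')+o(1/L)\,.
\]
Formula \eqref{eq:explicit} holds for both subsamples, and its term $g(k)$ changes by
$O(1/\kappa)$. The partial derivatives of its last term in $f_1$ and $f_2$ are $h(1,\mu)$
and $h(2,\mu)$, where $\mu=(f_1+2f_2)/(f_1+f_2)\to1$. Suppose that $\X_i$ joins a cluster
with count $j$. For $j=0,1,2$ the increment of $A+g(k)$ is therefore $1$, $\log2$,
$3-2\log3$, up to $o(1)$. These numbers lie in $(0,1]$. For $j\ge3$ the increment is
$g(j+1)-g(j)$. Since $j\le L$ for a false cluster and $j\gg L$ for a cluster of $\cS$, the
first claim follows from \eqref{eq:g}.

An observation is not extreme at its own candidate. So under the hypothesis of the second
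claim, $\hat u^\emptyset$ is still a candidate after the removal of $J$. The two minimizing
properties give, for $J\ne\emptyset$,
\[
F^\emptyset(\hat u^J)-F^J(\hat u^J)\ge
F^\emptyset(\hat u^\emptyset)-F^J(\hat u^\emptyset)\ge\frac1{3L}\,.
\]
By the first claim some $\X_i$ with $i\in J$ is false at $\hat u^J$. Take $i_q=i$ and
repeat the argument with $J\setminus\{i\}$.
\end{proof}

\noindent 4. \underline{Conclusion}

Suppose that $G$ holds and that three observations share a cluster of $\cE$ at
$\hat u^\emptyset$. By Lemma~\ref{lem:remove} and exchangeability, this has probability at
most
\[
n^3\,\P\big(\X_j\text{ false at }\hat u^{\{1,\dots,j\}}\text{ for }j=1,2,3,\quad
\X_1\leftrightarrow\X_3,\quad\X_2\leftrightarrow\X_3\big)\,.
\]
The variable $\hat u^{\{1,\dots,j\}}$ does not depend on $\X_1,\dots,\X_j$. Integrating
over $\X_1$ and then $\X_2$ gives two factors at most $\theta(\X_3)/n$. Integrating over
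$\X_3$ gives the bound $\Lambda(\cE)$.\qed

\subsection{Proof of Theorem~\ref{th:noise}}

We apply Theorem~\ref{th:general} with $\cS=\cS^*$, $\gamma=1/\alpha$, and $\kappa$ the
stated equivalent, so that $a\sim s^*L/(2+2\alpha)$. Let $\eta=1/(2+2\alpha)$. For
$u\ge n^{1-\eta}$ the term $\kappa u/(an)$ in (A3) diverges, so we only need to consider
$u\le n^{1-\eta}$. There $t=t(u)\sim(n/u)^{1/\alpha}\gg d$. On $[t-d,t+d]$ the density of
$R$ is equivalent to $\psi/n$, where $\psi=\alpha u(u/n)^{1/\alpha}$.

Condition on $B$ and put $b=|B|$. By \eqref{eq:tau} the cluster of an extreme observation
is $B$ together with the $j$ largest coordinates outside $B$, for some $0\le j\le d-b$.
Given $\bxi$, a value $j\ge1$ occurs when $R$ lies in a subinterval of $[t-d,t+d]$. Its
length is $b+j$ times a spacing of $d-b$ uniform variables, with mean $(b+j)/(d-b+1)$. The
ranking of the coordinates outside $B$ is uniform and independent of $j$.

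The expected number of observations with $j\ge1$ is therefore equivalent to $\psi d/2$, and
any given cluster receives at most $2\psi$ of it. Since $s^*\ll d$, we obtain
\[
m(u)\sim\psi d/2\,,\qquad m_\beta(u)\le2\psi\ \ (\beta\notin\cS^*)\,,\qquad
m_\beta(u)\sim up^*(\beta)\ \ (\beta\in\cS^*)\,.
\]
Hence $m(v\kappa)\sim v^{1+\gamma}a/\gamma$, and $\psi\asymp a/d\to0$ for $u\asymp\kappa$.
Also $\kappa^2/n\to0$, because $\alpha\ge1$. This gives (A1) and (A2). The clusters of size
between $d/4$ and $d/2$ carry a fraction of $m(u)$ bounded away from zero, and each has
$m_\beta(u)\le n2^{-d/5}\le1$. So $\rho(u)\ge c\,m(u)$, and (A3) follows.

A point $\x$ has at most one cluster of each size as the threshold varies. The clusters
other than the full one thus contribute at most
$C\psi d\,\max_b\sum_{j=1}^{d-b-1}\binom{d-b}j^{-1}\le C\psi$ to $\theta(\x)$. A point $\x$
has the full cluster on an interval of thresholds of length $\ell(\x)=d\min_ix_i$. For
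$R\ge t-d$ the variable $\ell(\X)$ depends only on $(B,\bxi)$ and has a bounded second
moment. The intervals of $\x$ and $\X$ meet only if $R$ lies in an interval of length
$\ell(\x)+\ell(\X)$. We may therefore take $\theta(\x)=C(a/d)(1+\ell(\x))$. As a false
observation has $|R-t|\le d$, we find $\Lambda\le Ca^3/d^2\to0$.\qed

\subsection{Proof of Theorem~\ref{th:pareto}}

Let $M_j(u)$ be the expected number of observations whose cluster at $u$ has size $j$. We
write $w=u^2/n$ and $Q=\binom d2$. The ranking of the coordinates of $\X$ is uniform and
independent of their ordered values, and the size of the cluster depends on the ordered
values only.

\begin{lem}\label{lem:sizes}
Uniformly in $u\le n^{1-\epsilon/4}$ and $3\le j\le d-1$, we have $t(u)\sim nd/u$ and
\[
M_2\sim\frac{d-1}d\,2w\log\frac nu\,,\qquad
M_j\sim\frac{d-1}d\,\frac{jw}{(j-1)(j-2)}\,,\qquad
M_d\sim\frac{d-1}{d-2}\,w\,.
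\]
\end{lem}

\begin{proof}
It suffices to work with $t\to\infty$ and $d\le t^{1-c}$. For a large constant $K$,
Chernoff's bound applied to the coordinates truncated at $t/K$ gives
\begin{equation}\label{eq:onejump}
\P(|\X|>t,\ \max_iX_i\le t/K)\le\Big(\frac{ed\log t}t\Big)^K\le t^{-6}\,.
\end{equation}
Write $\X=(R,\bxi)$ with $\bxi\in\R^{d-1}$. A symmetric event has $d$ times the probability
of its intersection with $\{R>\xi_{[1]}\}$. Fix a small $\delta>0$ and let
$\Omega=\{|\bxi|\le\delta t\}$. By Markov's inequality after truncation,
$\P(\Omega^c)\le d(1+\log t)/(\delta t)\to0$. Hence
\[
\P(\max_iX_i>t)\le\P(|\X|>t)\le\frac d{(1-\delta)t}+\frac{dK}t\P(\Omega^c)+t^{-6}\,.
\]
So $\P(|\X|>t)\sim d/t$. This proves the claim on $t(u)$ and shows that
$\P(\Omega^c)=O(d/t)$.

On $\{R>\xi_{[1]}\}$ and for $j\ge1$, the difference $\tau_j(\X)-R$ is a function of $\bxi$
bounded by $|\bxi|$ in absolute value. Thus the cluster has size $j\ge2$ when $R$ lies in a
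subinterval of $[t-|\bxi|,t+|\bxi|]$ of length $\ell_j=j(\xi_{[j-1]}-\xi_{[j]})$, where
$\xi_{[d]}=0$. The event $\Omega$ contributes $dt^{-2}(1+O(\delta))\E[\ell_j;\Omega]$ to the
probability of size $j$.

The variable $1/\xi_{[i]}$ has law $\mathrm{Beta}(i,d-i)$, so that
$\E\xi_{[i]}=(d-1)/(i-1)$ for $i\ge2$ and $\E\xi_{[i]}^2\le C(d/i)^2$ for $i\ge3$. In
particular
\[
\E\ell_j=\frac{j(d-1)}{(j-1)(j-2)}\quad(3\le j<d)\,,\qquad\E\ell_d=\frac{d(d-1)}{d-2}\,.
\]
The ratio $\xi_{[j-1]}/\xi_{[j]}$ is Pareto with index $j-1$ and independent of
$\xi_{[j]}$, and $\xi_{[d-1]}$ is Pareto with index $d-1$. So the variables
$\ell_j/\E\ell_j$, $j\ge3$, have uniformly bounded moments of order $3/2$, and
$\E[\ell_j;\Omega^c]=o(\E\ell_j)$. By \eqref{eq:onejump}, $\Omega^c$ contributes at most
$dK^2t^{-2}\E[\ell_j;\Omega^c]+t^{-6}$, which is negligible.

For $j=2$ we have
$\E[\ell_2;\Omega]=2\E\min(\xi_{[1]},t)+O(d)=2(d-1)\log(t/d)+O(d)$, while $\Omega^c$
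contributes at most $(dK/t)\P(\Omega^c)+t^{-6}=O(d^2/t^2)$. We multiply by $n$ and let
$\delta\to0$.
\end{proof}

By passing to subsequences we may assume that $L^3/d$ has a limit in $[0,\infty]$ and that
one of three cases holds: $d\ge cL^2$ (Steps 1--3), $1\ll d\ll L^2$ (Step 4), or $d$ is
fixed (Step 5).

\medskip\noindent 1. \underline{The case $d\ge cL^2$}

Let $\cS$ consist of the singletons and the full cluster, let $\gamma=1$, and let $\kappa$
be the stated equivalent. Then $a\sim\frac d4\log(n/d)$ and $\kappa^2/n\asymp d$. At
$u=v\kappa$, Lemma~\ref{lem:sizes} gives
\[
m(u)\sim w\big(2\log(n/u)+\log d\big)\sim wL\sim v^2a\,.
\]
Each false cluster has mean count $O(L/d)$, and the full cluster has mean count of order
$d\gg L$. Each singleton has mean count equivalent to $u/d$, for all $u=O(\kappa)$. So (A1)
and (A2) hold. In (A3) we have $\kappa u/(an)\asymp v/L$, so we may assume $V\le v\le L^2$.
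The clusters of sizes $3,\dots,d-3$ then have bounded mean counts, and
$\rho(u)\ge c\min(v^2dL,d^2)+cv^2d\log d$. Therefore
\[
\frac{\kappa\rho(u)}{au}\ge c\min\Big(v,\frac d{vL}\Big)+c\,\frac{v\log d}L
\ge c\min\Big(V,\frac{\sqrt{d\log d}}L\Big)\,,
\]
which proves (A3).

We now bound $\theta$. For $u\in[\kappa/2,2\kappa]$ we have $nd/t^2\asymp1$. Clusters of size
$j$ contribute at most $m(u)/\binom dj$. This is $O(L/d)$ for the pairs, and $O(L/d^2)$ for
the sizes $3,\dots,d-3$ together. A point $\x\ge\mathbf 1$ has size $d-2$ or $d-1$ on an
interval of thresholds of length at most $\ell(\x)=d(x_{[d-2]}-1)$. On $\{R>\xi_{[1]}\}$ we
have $\ell(\X)=d(\xi_{[d-3]}-1)$, and each fixed moment of $\ell(\X)$ stays bounded. The
intervals of $\x$ and $\X$ meet only if $R$ lies in an interval of length
$\ell(\x)+\ell(\X)$. Independently, the rankings of $\x$ and $\X$ give a common cluster of
one of these two sizes with probability at most $2/d$. By \eqref{eq:onejump}, these sizes
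contribute at most $C(1+\ell(\x))/d$ to $\theta(\x)$.

Using \eqref{eq:onejump} again, with the Cauchy--Schwarz inequality on the exceptional event,
\[
n\E[(1+\ell(\X))^2;\X\text{ false at }u]\le
C\,\E\big[(1+d(\xi_{[d-3]}-1))^2\min(|\bxi|,t)\big]+o(1)\le CdL\,.
\]
Here we used $\E[\min(|\bxi|,t)\mid\xi_{[d-3]}]\le d\,\xi_{[d-3]}(1+\log t)$. Thus
$\Lambda\le CL^3/d$, and $\Lambda(\cE)\le CL/d\to0$ when $\cE$ is the family of false clusters
other than pairs. Theorem~\ref{th:general} gives the second statement, and also the first when
$d\gg L^3$.

\medskip\noindent 2. \underline{Stability of the selected threshold}

In this step and the next, $cL^2\le d\le CL^3$. We use the notation of
Section~\ref{app:general}. Put $N=dL/4$ and $\bar m=\sup_Wm$. Uniformly on $W$ we have
$m(u)\sim M_2(u)\sim N$.

Fix $q\ge1$ and let $J=\{1,\dots,q\}$, $K=q+1$, and $\omega=(\X_i)_{i>q}$. Call $u\in W$
\emph{low} if $F^J(u)\le F^J(\hat u^J)+K$, and let $H$ be the set of low candidates of
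$\omega$. Call a point $\x$ \emph{stable} if $H\ne\emptyset$, the cluster of $\x$ is a pair at
every $u\in H$, and $n\bar F(|\x|)$ is not low. These notions depend only on $\omega$ and on
the ordered coordinates of $\x$. For $\X$ independent of $\omega$, let
$\sigma=n\P(\X\text{ stable}\mid\omega)$. Then $\sigma\le\bar m$.

\begin{lem}\label{lem:stable}
We have $\E\sigma\sim N$.
\end{lem}

\begin{proof}
Fix $p$ and add to $\omega$ independent copies $\Y_1,\dots,\Y_p$ of $\X$. The enlarged sample
has size $n+O(1)$. Keeping $n$ in all definitions, \eqref{eq:good} and
Lemma~\ref{lem:remove} apply to it without change. Let $\mathcal A$ be the event that $G$
holds for this sample and that, at its minimizer in $W$, each $\Y_i$ is false and alone in its
cluster. On $G$ the number of such observations is $f_1\sim N$. Exchangeability therefore
gives $\P(\mathcal A)\sim(N/n)^p$.

On $\mathcal A$ the minimizer is a candidate of $\omega$. By Lemma~\ref{lem:remove} the
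minimum is then at least $F^J(\hat u^J)+p-o(1)$, and every candidate $u\in W$ of the enlarged
sample satisfies
\[
F^J(u)+\#\{i:\Y_i\text{ false at }u\}\ge F^J(\hat u^J)+p-o(1)\,.
\]
So all the $\Y_i$ are false at $\hat u^J$, and all but at most $K$ are false at any given low
candidate. Apply this at $\min H$ and at $\max H$. Apply it also at the smallest low value
among the $n\bar F(|\Y_i|)$, if there is one. At that point no $\Y_i$ with a low value is
extreme, so there are at most $K$ of them.

Call $\x$ \emph{almost stable} if it is false at $\min H$ and $\max H$ and $n\bar F(|\x|)$ is
not low, and let $\sigma'=n\P(\X\text{ almost stable}\mid\omega)$. On $\mathcal A$ at least
$p-3K$ of the $\Y_i$ are almost stable. Hence
\[
\Big(1-\frac{3K}p\Big)\P(\mathcal A)\le
\P\big(\Y_1\text{ almost stable},\ \Y_2,\dots,\Y_p\text{ false at }\hat u^J\big)
\le\frac{\bar m^{p-1}\,\E\sigma'}{n^p}\,.
\]
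As $p$ is arbitrary, $\liminf\E\sigma'/N\ge1$. The size of a cluster is non-increasing in $u$.
So an almost stable point is stable unless its size at $\min H$ exceeds two, and
$\sigma'-\sigma\le\sup_W(m-M_2)=o(N)$.
\end{proof}

\noindent 3. \underline{The Poisson limit}

The next lemma says that coincidences have asymptotically the same probability at the selected
threshold as at a deterministic one.

\begin{lem}\label{lem:transfer}
Fix a partition of $\{1,\dots,q\}$ into $b$ blocks. Let $\mathcal T$ be the event that $G$
holds and that, at $\hat u^\emptyset$, the clusters of $\X_1,\dots,\X_q$ are pairs and agree
within each block. Then $\P(\mathcal T)\sim(N/n)^qQ^{b-q}$.
\end{lem}

\begin{proof}
Put $u_i=\hat u^{\{1,\dots,i\}}$ for $0\le i\le q$. On $G$, Lemma~\ref{lem:remove} gives
\[
F^J(u_i)\le F^{\{1,\dots,i\}}(u_i)+o(1)\le F^{\{1,\dots,i\}}(\hat u^J)+o(1)
\le F^J(\hat u^J)+q+o(1)\,,
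\]
so $u_i$ is low. The candidate of a stable point is not low. Hence, on $G$,
\begin{equation}\label{eq:inH}
\X_{i+1},\dots,\X_q\text{ stable}\quad\Longrightarrow\quad u_i\in H\,.
\end{equation}
Let $\mathcal B$ be the event that $\X_1,\dots,\X_q$ are stable and that the sets of indices of
their two largest coordinates agree within each block. By Lemma~\ref{lem:stable}, Jensen's
inequality and $\sigma\le\bar m$,
\[
\P(\mathcal B)=Q^{b-q}\,\E[\sigma^q]/n^q\sim(N/n)^qQ^{b-q}\,.
\]
By \eqref{eq:inH} with $i=0$ we have $\mathcal B\cap G\subset\mathcal T$. As $G$ holds w.o.p.,
it remains to bound $\P(\mathcal T\setminus\mathcal B)$.

On this event, by Lemma~\ref{lem:remove}, one of the $q!$ relabellings makes $\X_j$ false at
$u_j$ for every $j$. Let $i$ be the largest index for which $\X_i$ is not stable. Then
$u_i\in H$ by \eqref{eq:inH}. We keep only these conditions and the agreement within blocks,
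and integrate over $\X_1,\dots,\X_q$ in this order. Each $j\ne i$ gives a factor at most
$\bar m/n$. The index $i$ gives at most $(\bar m-\sigma)/n$, because every stable point is false
at $u_i\in H$. Each index which is not the largest of its block gives a further factor $1/Q$.
Thus
\[
\P(\mathcal T\setminus\mathcal B)\le q\,q!\;\bar m^{q-1}\,\E[\bar m-\sigma]\,n^{-q}Q^{b-q}\,,
\]
which is negligible by Lemma~\ref{lem:stable}.
\end{proof}

We conclude by the method of moments, as in the classical occupancy problem. Let $\Pi'$ be the
number of pairs with count at least three at $\hat u^\emptyset$, set to $0$ outside $G$. By
Step 1, $\P(\Pi=\Pi')\to1$. On $G$, count the ordered $p$-tuples of disjoint sets of three
observations, each set sharing a pair at $\hat u^\emptyset$. By Lemma~\ref{lem:transfer} their
expected number is equivalent to $\lambda_n^p$, where
\[
\lambda_n=\frac{N^3}{6Q^2}\sim\frac{L^3}{96\,d}\,.
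\]
The number of these tuples is at least $\Pi'(\Pi'-1)\cdots(\Pi'-p+1)$. The excess is at most the
number of tuples involving a pair with count four or more. In such a tuple, either a further
observation joins one of the sets, or two sets share their pair. By Lemma~\ref{lem:transfer} the
expected excess is $O(\lambda_n^pN/Q)=o(\lambda_n^p)$. So the $p$-th factorial moment of $\Pi'$
is equivalent to $\lambda_n^p$ for every $p$. This gives the Poisson limit if
$\lambda_n\to\lambda\in(0,\infty)$. If $\lambda_n\to\infty$, Chebyshev's inequality gives
$\P(\Pi'=0)\to0$.

\medskip\noindent 4. \underline{The case $1\ll d\ll L^2$}

We must show that some pair is selected. We first locate $\hat w=\hat u^2/n$. By
Lemmas~\ref{lem:det} and~\ref{lem:sizes}, w.o.p., at the candidates with $d/2\le w\le L^5$,
\[
\sqrt n\,\cC\sim\frac{A+w}{\sqrt w}\,,\qquad
A\le C\big(dL+\min(wL,\,d^2\log L)+w\log d\big)\,.
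\]
Put $\Gamma=dL+d^2\log L$. Trying $w\sim d$ and $w\sim\Gamma/\log d$ gives
\[
\sqrt n\,\min\cC\le C\min\big(\sqrt d\,L,\ \sqrt{\Gamma\log d}\big)\,.
\]
Hence $\hat w\le CdL^2$. The proof of \eqref{eq:small} applies with $s_0=d$ to all
$u\le n^{2/3}$, since the singletons carry most of the mass. It shows that
$\hat u\ge n^{1/2-o(1)}$, and then that $A\ge cdL$ at $\hat u$. Consequently
\[
\hat w\ge w_*:=c\max\Big(d,\ \frac{d^2L^2}{\Gamma\log d}\Big)\gg L\,.
\]

We show that w.o.p.\ a pair is selected at every candidate with $w_*\le w\le CdL^2$. Let $n_j$ be
the number of observations with a cluster of size $j$. W.o.p.\ $n_2\sim wL$, $n_3\sim3w/2$,
$\sum_{j\ge3}n_j=O(w\log d)$, and each singleton has count at least $n^{1/3}$. Given the sizes,
the clusters are independent and uniform. We shall use that $j$ balls thrown uniformly into $Q'$
boxes occupy more than $i=\lfloor\min(j,Q')/10\rfloor$ boxes, except with probability at most
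\begin{equation}\label{eq:occ}
\binom{Q'}i\Big(\frac i{Q'}\Big)^j\le e^{i}\,10^{-(j-i)}\le e^{-j}\,.
\end{equation}

Suppose that no pair is selected, and let $\mu$, $T^*$ be as in Lemma~\ref{lem:det}. Then
\begin{equation}\label{eq:top}
\frac{(T^*-\mu)^2}{2T^*}\le h(T^*,\mu)\le1\,.
\end{equation}
The pool contains no singleton. Otherwise $\mu\ge n^{1/3}/2$, and any observed pair would give a
term $h(T_i,\mu)\ge\mu/2$, whereas the pool has cardinality $L^{O(1)}$. So the total count of the
pool is $(1+O(\log d/L))n_2$. Let $\nu=n_2/Q$ and let $r_2$ be the number of observed pairs, so
that $\mu\le(1+O(\log d/L))\,n_2/r_2$. There are three cases.

\smallskip\noindent(a) $\nu\ge L^{3/4}$. Then $T^*\ge\nu$ and $\mu\ge\nu/2$, so the pool has at
most $4Q$ elements. By \eqref{eq:occ} at least $c\min(w,d^3)\ge cd^2L^{-1/4}$ triples are
observed. At most $4n_3/\nu=O(d^2/L)$ of them have count above $\nu/4$. The others are less
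frequent than some pair, so they lie in the pool, and each has $h(T_i,\mu)\ge c\nu$. These terms
sum to at least $cd^2L^{1/2}>4Q$, which contradicts Lemma~\ref{lem:det}.

\smallskip\noindent(b) $0.01\le\nu<L^{3/4}$. Then $Q\ge w\gg L$. By \eqref{eq:occ}, $r_2\ge cQ$
w.o.p. If $\nu>2$, the probability that $2Q/\nu$ or more pairs are unobserved is at most
$2^Q(1-2/\nu)^{n_2}\le e^{-Q}$. So $\mu\le\nu+C$ w.o.p. For any fixed $K$, a given pair has count
above $\nu+K(1+\sqrt\nu)$ with probability bounded away from zero, by the Poisson and normal limit
theorems. By negative association some pair does so w.o.p. For $K$ large this contradicts
\eqref{eq:top}.

\smallskip\noindent(c) $\nu<0.01$. Each of the $n_2$ observations repeats an earlier pair with
conditional probability below $0.01$. So $r_2\ge0.98\,n_2$ and $\mu\le1.03$ w.o.p. By negative
association, no pair has count three or more with probability at most $\exp(-cQ\nu^3)$. Since
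$w\ge cd$, we have $Q\nu^3\ge cL^3/d\gg L$. Thus $T^*\ge3$ w.o.p., and $h(3,1.03)>1$ contradicts
\eqref{eq:top}.

\medskip\noindent 5. \underline{Fixed $d$}

By Proposition~\ref{prop:fixed} we only need to consider candidates with $w\asymp L$. There,
w.o.p., the singletons have counts of order $u$, the pairs have counts of order $L^2$, and all other
counts are at most $L^{3/2}$. Lemma~\ref{lem:det} gives
$A=\frac{d-1}2\log u+O(\log L)\sim(d-1)L/4$, whence $\hat k\sim\frac12\sqrt{(d-1)nL}$.

At this level $M_d\sim\frac{(d-1)^2}{4(d-2)}L$, and the constant is at least one. In a small
relative neighbourhood of it, the full cluster is thus unobserved at a given candidate with
probability at most $n^{-0.9}$. The expected number of candidates there is $O(\sqrt{nL})$. So with
probability tending to one the full cluster is observed at $\hat u$. If some pair were in the pool,
then the full cluster would be in it too, and $\mu\ge cL^2$ by \eqref{eq:top}. The full cluster would
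give a term $h(T_i,\mu)\ge cL^2>2^d$, contrary to Lemma~\ref{lem:det}. Hence every pair is
selected.\qed

\begin{thebibliography}{99}

\bibitem[Blanchard and Roquain(2008)]{BR}
{\sc Blanchard, G. and Roquain, E.} (2008). Two simple sufficient conditions for FDR control.
{\em Electronic Journal of Statistics} {\bf 2,} 963--992.

\bibitem[Butsch and Fasen-Hartmann(2025)]{BF25}
{\sc Butsch, L. and Fasen-Hartmann, V.} (2025). Information criteria for the number of directions
of extremes in high-dimensional data. {\em Electronic Journal of Statistics} {\bf 19,} 5695--5740.

\bibitem[Butsch and Fasen-Hartmann(2026)]{BF26}
{\sc Butsch, L. and Fasen-Hartmann, V.} (2026). Statistical inference for extremal directions in
high-dimensional spaces. arXiv:2603.26618.

\bibitem[Dubhashi and Ranjan(1998)]{DR}
{\sc Dubhashi, D. and Ranjan, D.} (1998). Balls and bins: a study in negative dependence.
{\em Random Structures and Algorithms} {\bf 13,} 99--124.

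\bibitem[Duchi et al.(2008)]{Duchi}
{\sc Duchi, J., Shalev-Shwartz, S., Singer, Y. and Chandra, T.} (2008). Efficient projections onto
the $\ell_1$-ball for learning in high dimensions. {\em Proceedings of the 25th International
Conference on Machine Learning,} 272--279.

\bibitem[Goix et al.(2017)]{GSC}
{\sc Goix, N., Sabourin, A. and Cl\'emen\c con, S.} (2017). Sparse representation of multivariate
extremes with applications to anomaly detection. {\em Journal of Multivariate Analysis} {\bf 161,}
12--31.

\bibitem[Good(1953)]{Good}
{\sc Good, I. J.} (1953). The population frequencies of species and the estimation of population
parameters. {\em Biometrika} {\bf 40,} 237--264.

\bibitem[Meyer and Wintenberger(2021)]{MW21}
{\sc Meyer, N. and Wintenberger, O.} (2021). Sparse regular variation. {\em Advances in Applied
Probability} {\bf 53,} 1115--1148.

\bibitem[Meyer and Wintenberger(2024)]{MW24}
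{\sc Meyer, N. and Wintenberger, O.} (2024). Multivariate sparse clustering for extremes.
{\em Journal of the American Statistical Association} {\bf 119,} 1911--1922. arXiv:2007.11848.

\bibitem[Simpson et al.(2020)]{SWT}
{\sc Simpson, E. S., Wadsworth, J. L. and Tawn, J. A.} (2020). Determining the dependence structure
of multivariate extremes. {\em Biometrika} {\bf 107,} 513--532.

\end{thebibliography}
\end{document}
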